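# An Accelerated Proximal Stochastic Gradient Method without Full Gradients or Gradient Tables for Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth convex expected loss plus a convex regularizer, using independent samples whose gradients can be evaluated at two points. We introduce a nested variance-reduced method that computes no full gradient, ignores sample indices and stores $O(\log 2\kappa)$ vectors. For a strongly convex risk with condition number $\kappa$ and known problem constants, it reaches expected error $\varepsilon$ with $O(\sqrt{\kappa\chi}\log(\kappa/\varepsilon)+\sigma^2/\varepsilon)$ samples on average. Here $\sigma^2$ is a normalized variance at the solution, and $\chi\le\kappa$ is a sampling condition number. For every sum of $N$ smooth convex functions we prove $\chi=O(N\log(2N\kappa))$. This extends to general convex composite sums an acceleration known for least squares. As a consequence, strongly convex finite sums can be minimized without indices using $\widetilde O(N^2+\sqrt{N\kappa})$ samples. This improves the $\widetilde O(N^2+N\sqrt\kappa)$ bound of Arjevani, Daniely, Jegelka and Lin, and matches the known high-accuracy lower bound up to logarithmic factors. Corresponding results hold for finite sums without strong convexity.

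## 1 Introduction

We consider the composite problem
$$\min_{x\in\mathbb R^n}F(x)=f(x)+r(x),\qquad f(x)=\mathbb E_{\xi\sim P}[\Lambda(x;\xi)],\tag{1.1}$$
where the losses $\Lambda(\cdot;\xi)$ are smooth and convex, and $r$ is convex and possibly non-smooth. If $P$ is uniform on $N$ points, then $f=\frac1N\sum_{i=1}^Nf_i$ is a finite sum. Regularized logistic regression and the Lasso are standard examples.

Suppose for now that the losses are $L$-smooth and that $f$ is $\mu$-strongly convex. Put $\kappa=L/\mu$, and let $\sigma_*^2$ be the variance of the sampled gradient at the solution. Up to logarithms, stochastic gradient descent (SGD) needs $\kappa+\sigma_*^2/(\mu\varepsilon)$ samples. Variance reduction removes the second term. For instance, Prox-SVRG [21] uses
$$v=\nabla f(a)+\nabla\Lambda(x;\xi)-\nabla\Lambda(a;\xi),\tag{1.2}$$
which requires the full gradient at an anchor $a$, and SAGA [7] keeps a table of $N$ gradients.

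Dai et al. [6] and Fang, Yang and Chen [9] sought the benefits of variance reduction without these two costs. The PSGA method of [9] updates a recursive estimator and refreshes it at random times by a full gradient. The rate reported there is $O(1/\sqrt k)$ for $\operatorname{dist}(0,\partial F(x_k))$. Lee and Kim [13] have since obtained this rate with no full gradient, under bounded variance and Lipschitz noise. Sokolov et al. [18] pursue a similar aim for nonconvex nested sums.

The largest benefit of variance reduction on ill-conditioned problems is *acceleration*, which these results do not provide. Katyusha [1] replaces $\kappa$ by the optimal $\sqrt{N\kappa}$, but it computes about $\sqrt{\kappa/N}$ full gradients each time the error is halved. When only samples are available, the known results have three limitations.

1. For a general distribution, a term of order $\kappa$ is unavoidable even if $\sigma_*=0$ [20]. Under a strong growth condition with constant $\rho$ one obtains $\rho\sqrt\kappa$ [19], but $\rho$ can itself be of order $\kappa$.
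2. Jain et al. [11] obtained $\sqrt{\kappa\tilde\kappa}$, where $\tilde\kappa$ is a statistical condition number. Their result is for unregularized least squares, and its proof uses the fixed Hessian. Chen et al. [5] study an extension to generalized linear prediction.
3. For general finite sums sampled without indices, Arjevani et al. [3] proved the upper bound $\widetilde O(N^2+N\sqrt\kappa)$. The lower bound is $\widetilde\Omega(N^2+\sqrt{N\kappa})$ [2, 3], which leaves a gap of up to $\sqrt N$.

We show that acceleration needs neither a quadratic loss nor exact gradients. Our method keeps anchors $a_0,\dots,a_J$ of geometrically increasing age and uses
$$v=c_0\big(\nabla\Lambda(x;\xi)-\nabla\Lambda(a_0;\xi)\big)+\sum_{j=0}^{J}c_{j+1}d_j,\qquad c_0>c_1>\dots>c_{J+1}=1.\tag{1.3}$$
Here $d_j$ is a mini-batch estimate of $\nabla f(a_j)-\nabla f(a_{j+1})$ for $j<J$, and $d_J$ estimates $\nabla f(a_J)$.

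The coefficients exceed one on purpose. Their excess adds a small Bregman penalty around each anchor. When an anchor is replaced, its penalty is released, and this pays for the sampling errors at that level and the level below.

Several ingredients are borrowed. With all $c_j=1$, (1.3) is the nested estimator of Zhou, Xu and Gu [23]. The inner step follows Katyusha and its simplification in [24]. Geometric loop lengths come from [14], and random refreshes appear in [12, 9]. Bregman upper models are standard for relative smoothness and statistical preconditioning [15, 10], and a scaled correction term is used in [22]. The new ingredient is the graded sequence $c_j$ and its cancellation of errors across time scales.

Our contributions are the following.

- For strongly convex $f$ and any closed convex $r$, we prove the sample bound $O(\sqrt{\kappa\chi}\log(\kappa/\varepsilon)+\sigma^2/\varepsilon)$ with no full gradient and no table (Theorem 3.8). The factor $\sqrt{\kappa\chi}$ is optimal among linear-span methods with two gradients per sample (Remark 4.6).
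- We bound $\chi$ for all smooth convex finite sums, for least squares, and for expected risks satisfying a moment condition (Theorem 4.2).
- For finite sums that are only convex, with a solution within distance $R$, we obtain $\widetilde O(\sqrt{NLR^2/\varepsilon})+O(\sigma_*^2R^2/\varepsilon^2)$ samples (Theorem 4.3).
- We close the gap in [3] up to logarithmic factors, with and without strong convexity (Theorem 4.4).

Section 2 presents the algorithm, and Section 3 proves its convergence. Section 4 gives the applications, and Section 5 concludes.

## 2 Algorithms

In this section we state the nested accelerated proximal gradient method (NAPG). Its inputs are a point $x_0\in\operatorname{dom}r$, a tolerance $\varepsilon>0$, a bound $\Gamma\ge F(x_0)-\min F$, and the constants $L,\mu,\chi,\sigma^2$ of Section 3. All random draws are independent.

> **Algorithm 1 (NAPG)**
>
> **Step 1.** Set
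> $$\theta=\tfrac14\sqrt{\chi/\kappa},\qquad J=\big\lfloor\log_2\tfrac1{2\theta}\big\rfloor,\qquad K=\big\lceil\tfrac4\theta\ln(2+\kappa\Gamma/\varepsilon)\big\rceil,\qquad \varepsilon_k=\varepsilon(1-\theta/4)^{k-K}.$$
> For $0\le j\le J$, set
> $$\alpha_j=\tfrac1{40}\big(\tfrac45\big)^j,\qquad \delta_j=\tfrac{\alpha_j}{20},\qquad b_j=\lceil\chi/\delta_j^2\rceil,\qquad c_j=1+\sum_{i=j}^J\alpha_i.$$
> Put $c_{J+1}=1$ and $\bar b_k=\max\{b_J,\lceil\sigma^2/\varepsilon_k\rceil\}$.
>
> **Step 2.** Set $k=0$, $w_0=z_0=a_0=\dots=a_J=x_0$ and $d_0=\dots=d_{J-1}=0$. Let $d_J$ be the mean of $\bar b_0$ sampled gradients at $x_0$.
>
> **Step 3.** Set $z^0=z_k$. Draw a geometric variable $\tau\in\{1,2,\dots\}$ with mean $2\chi$. For $t=0,\dots,\tau-1$, draw $\xi^t$ and compute
> $$y^t=(1-\theta)w_k+\theta z^t,\qquad v^t=c_0\big(\nabla\Lambda(y^t;\xi^t)-\nabla\Lambda(w_k;\xi^t)\big)+\sum_{j=0}^Jc_{j+1}d_j,$$
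> $$z^{t+1}=\arg\min_z\Big\{\langle v^t,z\rangle+r(z)+\tfrac\mu4\|z-y^t\|^2+2L\theta\|z-z^t\|^2\Big\}.\tag{2.1}$$
>
> **Step 4.** Set $z_{k+1}=z^\tau$ and $w_{k+1}=(1-\theta)w_k+\theta z^\tau$.
>
> **Step 5.** Draw a level $j_k\in\{0,\dots,J\}$ with $\mathbb P(j_k\ge j)=p_j:=2^{-j}$. Set $a_j=w_{k+1}$ for $j\le j_k$, and $d_j=0$ for $j<j_k$.
>
> **Step 6.** Let $j=j_k$. If $j<J$, let $d_j$ be the mean of $\nabla\Lambda(a_j;\xi)-\nabla\Lambda(a_{j+1};\xi)$ over $b_j$ new samples. If $j=J$, let $d_J$ be the mean of $\nabla\Lambda(a_J;\xi)$ over $\bar b_{k+1}$ new samples.
>
> **Step 7.** Increase $k$ by one. Return $w_K$ if $k=K$, and otherwise go to Step 3.

Problem (2.1) requires one evaluation of the proximal operator of $r$. Batch means are accumulated one sample at a time, so the method stores $O(J)$ vectors. We also consider an **exact variant**, which sets $d_J=\nabla f(a_J)$ in Steps 2 and 6.

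The parameters satisfy
$$\theta\le\tfrac14,\qquad 2\theta\le p_J<4\theta,\qquad \sum_j\alpha_j\le\tfrac18,\qquad 1\le c_j\le\tfrac98,\qquad \delta_j\le\tfrac1{800},\qquad\delta_{j-1}=\tfrac54\delta_j.\tag{2.2}$$

**Table 1.** Methods for strongly convex finite sums with $\kappa\ge N$. Logarithmic factors are omitted.

| Method | Samples | Full gradients | Stored vectors |
|---|---|---|---|
| SGD | $\kappa+\sigma_*^2/(\mu\varepsilon)$ | $0$ | $1$ |
| SAGA [7] (needs indices) | $\kappa$ | $1$ | $N$ |
| Prox-SVRG [21] | $\kappa$ | $1$ | $1$ |
| Katyusha [1] | $\sqrt{N\kappa}$ | $\sqrt{\kappa/N}$ | $1$ |
| Accelerated Q-SVRG [3] | $N^2+N\sqrt\kappa$ | $0$ | $N$ |
| **NAPG** | $\sqrt{N\kappa}+\sigma_*^2/(\mu\varepsilon)$ | $0$ | $1$ |
| **NAPG, exact variant** | $\sqrt{N\kappa}$ | $1$ | $1$ |
| **NAPG, Theorem 4.4** | $N^2+\sqrt{N\kappa}$ | $0$ | $N$ |

**Remark 2.1.** If components can be selected at will, a full gradient costs only $N$ evaluations, and Katyusha is already optimal. Our improvement concerns access by sampling, which includes expected risks with no finite data set. The numerical constants are not optimized.

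## 3 Convergence Analysis

We first state the assumptions and define $\chi$. Write
$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,$$
and define $D_\xi$ in the same way from $\Lambda(\cdot;\xi)$. For a matrix $Q\succ0$, put $\|x\|_Q^2=\langle x,Qx\rangle$.

**Assumption 3.1.** The function $r$ is proper, closed and convex. Each loss is convex and differentiable. The sampled gradients are unbiased and square integrable. The risk $f$ is $\mu$-strongly convex, and
$$\mathbb E\|\nabla\Lambda(x;\xi)-\nabla\Lambda(y;\xi)\|^2\le2L\,D(x,y)\quad\text{for all }x,y.\tag{3.1}$$

Inequality (3.1) holds when every loss is $L$-smooth. By Jensen's inequality, it implies that $f$ is $L$-smooth; see [16, Theorem 2.1.5] for both facts.

Let $x^*$ minimize $F$, and put $G(x)=F(x)-F(x^*)$. Since $-\nabla f(x^*)\in\partial r(x^*)$,
$$\tfrac\mu2\|x-x^*\|^2\le D(x,x^*)\le G(x).\tag{3.2}$$

**Definition 3.2.** For points $a,a'$ and $b$ independent samples, let
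$$e=\frac1b\sum_{i=1}^b\big(\nabla\Lambda(a;\xi_i)-\nabla\Lambda(a';\xi_i)\big)-\big(\nabla f(a)-\nabla f(a')\big).$$
A number $\chi\ge1$ is a *sampling condition number* if
$$\mathbb E\sup_x\big\{\langle e,a-x\rangle-\delta D(x,a)-\delta D(x,a')\big\}\le\delta D(a,a')\tag{3.3}$$
for all $a,a'$, all $\delta\in(0,1]$ and all integers $b\ge\chi/\delta^2$.

Theorem 4.2 shows that $\kappa$ always qualifies. We therefore assume $\chi\le\kappa$.

**Assumption 3.3.** There are a point $\bar x$ and a matrix $Q\succ0$ such that
$$\max\big\{D(x,\bar x),\ \tfrac12\|x-\bar x\|_Q^2\big\}\le2G(x)+\varepsilon\quad\text{for all }x\in\operatorname{dom}r,$$
and $\mathbb E\|\nabla\Lambda(\bar x;\xi)-\nabla f(\bar x)\|_{Q^{-1}}^2\le\sigma^2$.

By (3.2), this always holds with $\bar x=x^*$, $Q=\mu I$ and $\sigma^2=\sigma_*^2/\mu$, where
$$\sigma_*^2=\mathbb E\|\nabla\Lambda(x^*;\xi)-\nabla f(x^*)\|^2.$$
Other choices are used in Section 4. The algorithm does not need $\bar x$ or $Q$.

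### 3.1 The surrogate function

Let $a_j^k,d_j^k$ be the stored vectors at the start of iteration $k$. Note that $a_0^k=w_k$. For the analysis, put $a_{J+1}^k=\bar x$. Define the errors
$$e_j^k=d_j^k-\nabla f(a_j^k)+\nabla f(a_{j+1}^k)\quad(j<J),\qquad e_J^k=d_J^k-\nabla f(a_J^k).$$
With $\ell_j^k(x)=\langle e_j^k,x-a_j^k\rangle$, the surrogate function is
$$\Psi_k(x)=G(x)+\sum_{j=0}^J\big[\alpha_jD(x,a_j^k)+c_{j+1}\ell_j^k(x)\big].\tag{3.4}$$

The first lemma shows that Step 3 is an accelerated step for $\Psi_k$. It retains a divergence term that we will need later.

**Lemma 3.4.** Suppose Assumption 3.1 holds. Let $\beta=\mu(1+4\theta)/16$, and let $\mathbb E_k$ denote expectation given the history before iteration $k$. Then
$$\begin{aligned}&\mathbb E_k\Big[\Psi_k(w_{k+1})+\tfrac\theta4D(x^*,w_{k+1})+\beta\|z_{k+1}-x^*\|^2\Big]\\&\qquad\le(1-\theta)\big[\Psi_k(w_k)+\beta\|z_k-x^*\|^2\big]+\theta\Psi_k(x^*).\end{aligned}\tag{3.5}$$

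**Proof.** We omit the index $k$ and write $\Psi=h+r$. The function $h$ equals $c_0f$ plus an affine function. Since $c_j-c_{j+1}=\alpha_j$, summation by parts gives
$$\sum_jc_{j+1}(d_j-e_j)=c_0\nabla f(w)-\sum_j\alpha_j\nabla f(a_j).$$
Hence $v^t$ is conditionally unbiased for $\nabla h(y^t)$.

Consider one inner step from $(y,z)$ to $(y^+,z^+)$, where $y^+=(1-\theta)w+\theta z^+$. Put $\zeta=v-\nabla h(y)$. Conditionally on the past, (3.1) gives
$$\mathbb E\zeta=0,\qquad\mathbb E\|\zeta\|^2\le2c_0^2L\,D(w,y).\tag{3.6}$$
The function $h$ is $c_0L$-smooth, and
$$y^+-y=(1-\theta)(w-y)+\theta(x^*-y)+\theta(z^+-x^*).$$
Therefore
$$\begin{aligned}h(y^+)\le{}&(1-\theta)\big[h(w)-c_0D(w,y)\big]+\theta\big[h(x^*)-c_0D(x^*,y)\big]\\&+\theta\langle\nabla h(y),z^+-x^*\rangle+\tfrac12c_0L\theta^2\|z^+-z\|^2.\end{aligned}\tag{3.7}$$
Strong convexity of the objective in (2.1) yields
$$\begin{aligned}\langle v,z^+-x^*\rangle+r(z^+)-r(x^*)\le{}&\tfrac\mu4\|x^*-y\|^2+2L\theta\|z-x^*\|^2\\&-2L\theta\|z^+-z\|^2-\big(2L\theta+\tfrac\mu4\big)\|z^+-x^*\|^2.\end{aligned}\tag{3.8}$$
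By (3.6) and Young's inequality,
$$-\theta\,\mathbb E\langle\zeta,z^+-x^*\rangle=-\theta\,\mathbb E\langle\zeta,z^+-z\rangle\le\tfrac{c_0}2D(w,y)+c_0L\theta^2\,\mathbb E\|z^+-z\|^2.\tag{3.9}$$

Combine (3.7), $\theta$ times (3.8), (3.9) and $r(y^+)\le(1-\theta)r(w)+\theta r(z^+)$. The coefficient of $D(w,y)$ is nonpositive because $\theta\le1/2$. The coefficient of $\|z^+-z\|^2$ is nonpositive because $3c_0/2\le2$. Using also $\frac\mu4\|x^*-y\|^2\le\frac12D(x^*,y)$, we obtain
$$\begin{aligned}&\mathbb E_k\Psi(y^{t+1})+\tfrac\theta2\mathbb E_kD(x^*,y^t)+\big(2L\theta^2+\tfrac{\theta\mu}4\big)R_{t+1}\\&\qquad\le(1-\theta)\Psi(w)+\theta\Psi(x^*)+2L\theta^2R_t,\end{aligned}\tag{3.10}$$
where $R_t=\mathbb E_k\|z^t-x^*\|^2$. Here the inner sequence is continued for all $t$, independently of $\tau$.

Put $m=2\chi$ and $\pi_t=m^{-1}(1-1/m)^t=\mathbb P(\tau=t+1)$. We multiply (3.10) by $\pi_t$ and sum over $t\ge0$. All series converge, since $\Psi$ is bounded below and (3.10) then shows that $R_t$ grows at most linearly. Because $m\ge2$,
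$$\sum_t\pi_t\,\mathbb E_kD(x^*,y^t)\ge\tfrac12\mathbb E_kD(x^*,y^\tau),\qquad \sum_t\pi_tR_t=\frac{R_0}m+\Big(1-\frac1m\Big)\mathbb E_k\|z^\tau-x^*\|^2.$$
Finally, $y^\tau=w_{k+1}$, $2L\theta^2/m=\mu/16$ and $\mu/16\le(1-\theta)\beta$. This gives (3.5). ∎

All unconditional expectations below are finite. Indeed, suppose the stored vectors are square integrable and $G(w_k)$ is integrable. By (3.2), $\Psi_k-G/2$ is bounded below by an integrable random variable. Then (3.5) and (3.1) give the same properties at iteration $k+1$.

The next lemma controls the stored errors, even at points that depend on them.

**Lemma 3.5.** Suppose Assumptions 3.1 and 3.3 hold and $\chi$ is a sampling condition number. For $k\le K$ and $j\le J$, we have $\mathbb E\ell_j^k(x^*)=0$. Moreover, every random point $X$ with $\mathbb EG(X)<\infty$ satisfies
$$\begin{aligned}-\mathbb E\ell_j^k(X)\le{}&\delta_j\,\mathbb E\big[D(X,a_j^k)+D(X,a_{j+1}^k)+D(a_j^k,a_{j+1}^k)\big]\\&+\mathbf 1_{\{j=J\}}\Big(\tfrac1{32}\mathbb EG(X)+65\varepsilon_k\Big).\end{aligned}\tag{3.11}$$

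**Proof.** Condition on the whole sequence of levels, which is independent of the samples and loop lengths. The last update time of $d_j$ is then deterministic. Neither $a_j$ nor $a_{j+1}$ has changed since that update.

If the update reset $d_j$ to zero, or used an exact gradient, then $e_j^k=0$ and there is nothing to prove. Otherwise it used a new batch, drawn after both anchors were determined. Thus $e_j^k$ has mean zero given the history before that batch, which proves the first claim.

Let $j<J$. Pointwise, $-\ell_j^k(X)-\delta_jD(X,a_j^k)-\delta_jD(X,a_{j+1}^k)$ is at most the supremum in (3.3). Taking expectations proves (3.11).

For $j=J$, write $e_J^k=e'+\bar e^k$, where $\bar e^k$ is the gradient error of the same batch at $\bar x$. Then $e'$ is the error of Definition 3.2 for the pair $(a_J^k,\bar x)$, and the preceding argument applies to it. Also $\mathbb E\langle\bar e^k,a_J^k-\bar x\rangle=0$, and
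$$\langle\bar e^k,\bar x-X\rangle\le\tfrac1{128}\|X-\bar x\|_Q^2+32\|\bar e^k\|_{Q^{-1}}^2\le\tfrac1{32}G(X)+\tfrac\varepsilon{64}+32\|\bar e^k\|_{Q^{-1}}^2.$$

Now average over the levels, and put $V_k=\mathbb E\|\bar e^k\|_{Q^{-1}}^2$. The choice of $\bar b_k$ gives
$$V_0\le\varepsilon_0,\qquad V_{k+1}\le(1-p_J)V_k+p_J\varepsilon_{k+1}.$$
If $V_k\le2\varepsilon_k$, then $V_{k+1}\le(2-p_J)\varepsilon_k\le2\varepsilon_{k+1}$. Hence $V_k\le2\varepsilon_k$ for all $k$. Since $\varepsilon\le\varepsilon_k$, (3.11) follows. ∎

### 3.2 Convergence rate

Define
$$g_k=\mathbb EG(w_k),\qquad B_j^k=\mathbb ED(a_j^k,a_{j+1}^k),\qquad U_j^k=\mathbb ED(x^*,a_j^k),$$
and the Lyapunov function
$$\Phi_k=\mathbb E\Psi_k(w_k)+\beta\,\mathbb E\|z_k-x^*\|^2+\sum_{j=0}^J4\delta_jB_j^k+\sum_{j=0}^J\frac{2\theta\alpha_j}{p_j}U_j^k.$$

**Lemma 3.6.** Under the assumptions of Lemma 3.5, $g_k\le2\Phi_k+132\varepsilon_k$.

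**Proof.** Apply (3.11) with $X=w_k$ in (3.4), using $c_{j+1}\le2$ and $c_{J+1}=1$.

For $j\le J$, the resulting coefficient of $\mathbb ED(w_k,a_j^k)$ is at least $\alpha_j-2\delta_j-\frac52\delta_j\ge0$. The terms $-2\delta_jB_j^k$ are absorbed by the terms $4\delta_jB_j^k$ in $\Phi_k$. Assumption 3.3 bounds the remaining divergence $D(w_k,\bar x)$. Therefore
$$\Phi_k\ge g_k-2\delta_J(2g_k+\varepsilon)-\tfrac1{32}g_k-65\varepsilon_k\ge\tfrac12g_k-66\varepsilon_k.\qquad∎$$

The following lemma contains the cancellation between levels.

**Lemma 3.7.** Under the same assumptions, for $k<K$,
$$(1-\theta/2)\Phi_{k+1}\le(1-\theta)\Phi_k+297\,\theta\varepsilon_k.\tag{3.12}$$

**Proof.** Put $A_j=\mathbb ED(w_{k+1},a_j^k)$ for $j\le J+1$, and $U^+=\mathbb ED(x^*,w_{k+1})$.

**Step 1: the refresh.** Level $j$ is refreshed with probability $p_j$, independently of the past. After a refresh, both of its terms in (3.4) vanish at $w_{k+1}$. The terms of the other levels do not change. Thus
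$$\mathbb E\Psi_{k+1}(w_{k+1})=\mathbb E\Psi_k(w_{k+1})-\sum_jp_j\big[\alpha_jA_j+c_{j+1}\mathbb E\ell_j^k(w_{k+1})\big].$$
Lemma 3.5 gives
$$\begin{aligned}\mathbb E\Psi_{k+1}(w_{k+1})\le{}&\mathbb E\Psi_k(w_{k+1})+\sum_jp_j\big[-\alpha_jA_j+2\delta_j(A_j+A_{j+1}+B_j^k)\big]\\&+p_J\big(\tfrac1{32}g_{k+1}+65\varepsilon_k\big).\end{aligned}\tag{3.13}$$
The update of the anchors also gives
$$B_j^{k+1}\le(1-p_j)B_j^k+p_jA_{j+1},\qquad U_j^{k+1}=(1-p_j)U_j^k+p_jU^+.\tag{3.14}$$

**Step 2: collecting terms.** Take the total expectation in (3.5), where $\mathbb E\Psi_k(x^*)=\sum_j\alpha_jU_j^k$ by Lemma 3.5. Add (3.13), and add (3.14) with the weights appearing in $\Phi_{k+1}$. By (2.2), the coefficients in the resulting upper bound for $\Phi_{k+1}$ are as follows.

- The coefficient of $U^+$ is $2\theta\sum_j\alpha_j-\theta/4\le0$.
- The coefficient of $U_j^k$ is $\frac{2\theta\alpha_j}{p_j}(1-p_j/2)\le(1-\theta)\frac{2\theta\alpha_j}{p_j}$.
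- The coefficient of $B_j^k$ is $4\delta_j(1-p_j/2)\le(1-\theta)4\delta_j$.
- The coefficient of $A_0$ is $2\delta_0-\alpha_0\le0$.
- For $1\le j\le J$, the coefficient of $A_j$ is
$$p_j(2\delta_j-\alpha_j)+6p_{j-1}\delta_{j-1}=p_j(17\delta_j-\alpha_j)\le0.$$
- The coefficient of $A_{J+1}$ is $6p_J\delta_J$.

**Step 3: the top level.** Assumption 3.3 gives $A_{J+1}\le2g_{k+1}+\varepsilon$. Since $p_J<4\theta$ and $\delta_J\le1/800$, we conclude that
$$\Phi_{k+1}\le(1-\theta)\Phi_k+\theta\big(\tfrac14g_{k+1}+264\varepsilon_k\big).$$
By Lemma 3.6, $g_{k+1}/4\le\Phi_{k+1}/2+33\varepsilon_k$. This proves (3.12). ∎

We can now prove the main result.

**Theorem 3.8.** Suppose Assumptions 3.1 and 3.3 hold and $\chi\le\kappa$ is a sampling condition number. Then Algorithm 1 satisfies
$$\mathbb E[F(w_K)-F(x^*)]\le2532\,\varepsilon,$$
and its expected number of samples is
$$O\Big(\sqrt{\kappa\chi}\,\ln\Big(2+\frac{\kappa\Gamma}\varepsilon\Big)+\frac{\sigma^2}\varepsilon\Big).\tag{3.15}$$
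The exact variant has the same error bound. It needs only the first term of (3.15), together with $O(\ln(2+\kappa\Gamma/\varepsilon))$ full gradients in expectation. All implied constants are absolute.

**Proof.** Initially $\Psi_0(w_0)=G(x_0)\le\Gamma$ and $\|x_0-x^*\|^2\le2\Gamma/\mu$. Also $U_j^0\le\kappa\Gamma$, $B_J^0\le2\Gamma+\varepsilon$, and $B_j^0=0$ for $j<J$. Since $\beta\le\mu/8$ and $2\theta/p_j\le1$,
$$\Phi_0\le2\kappa\Gamma+\varepsilon\le3\varepsilon_0,$$
where the last inequality follows from the choice of $K$.

Suppose $\Phi_k\le1200\varepsilon_k$. Then (3.12) gives
$$(1-\theta/2)\Phi_{k+1}\le1200(1-3\theta/4)\varepsilon_k\le1200(1-\theta/2)\varepsilon_{k+1}.$$
By induction, $\Phi_K\le1200\varepsilon$. Lemma 3.6 gives the error bound.

To count samples, note that
$$\sum_{j=0}^Jp_jb_j=O\Big(\chi\sum_{j\ge0}(25/32)^j\Big)=O(\chi),\qquad\sum_{k=1}^Kp_J\frac{\sigma^2}{\varepsilon_k}\le\frac{16\sigma^2}\varepsilon.$$
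Each inner loop uses $2\chi$ samples on average. The initial batch has size $O(\chi/\theta+\sigma^2/\varepsilon)$. The total is therefore $O(\chi K+\sigma^2/\varepsilon)$, which is (3.15).

The exact variant draws no top-level batch. It computes $1+p_JK\le1+4\theta K$ full gradients on average. ∎

## 4 Applications

In this section we bound $\chi$ and apply Theorem 3.8 to finite sums and to the Lasso.

### 4.1 The sampling condition number

For fixed $a,a'$, put $\mathcal D(x)=D(x,a)+D(x,a')+D(a,a')$. We use the three-point identity
$$\langle\nabla\Lambda(a;\xi)-\nabla\Lambda(a';\xi),x-a\rangle=D_\xi(x,a')-D_\xi(x,a)-D_\xi(a,a'),\tag{4.1}$$
and its expectation.

**Lemma 4.1.** Suppose Assumption 3.1 holds, and let $M,W\ge1$. Suppose that for all $a,a',b$ there is a random variable $\omega\ge0$ such that the error in Definition 3.2 satisfies
$$|\langle e,x-a\rangle|\le\omega\,\mathcal D(x)\ \text{ for all }x,\qquad\mathbb P(\omega>t)\le W\exp\Big(-\frac{b\min\{t,t^2\}}M\Big)\ \text{ for all }t>0.$$
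Then $4M\ln(23W\kappa)$ is a sampling condition number.

**Proof.** We may assume $a\ne a'$. Put $\Delta=D(a,a')$, and let $Z$ be the supremum in (3.3). If $\omega\le\delta/2$, then $Z\le\delta\Delta/2$.

If $\|x-a\|=\sqrt{2\Delta/L}$, then (3.1) and (4.1) give
$$\mathcal D(x)=2D(x,a)+2\Delta+\langle\nabla f(a)-\nabla f(a'),x-a\rangle\le6\Delta.$$
Choosing $x-a$ parallel to $e$ shows that $\|e\|^2\le18L\omega^2\Delta$. By strong convexity, we therefore always have
$$Z\le\frac{\|e\|^2}{2\delta\mu}\le\frac{9\kappa\omega^2\Delta}\delta.$$

Let $\lambda=b\delta^2/(4M)$, so that $\lambda\ge\ln(23W\kappa)>1$. For $s\ge1$, we have $\mathbb P(\omega>\delta s/2)\le W\exp(-\lambda s)$. Integrating this tail gives
$$\mathbb E\big[\omega^2\mathbf 1_{\{\omega>\delta/2\}}\big]\le\frac{\delta^2}4W\exp(-\lambda)\Big(1+\frac2\lambda+\frac2{\lambda^2}\Big)\le\frac{5\delta^2}{92\kappa}.$$
Thus $\mathbb EZ\le(\frac12+\frac{45}{92})\delta\Delta\le\delta\Delta$. ∎

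**Theorem 4.2.** Suppose Assumption 3.1 holds.

(a) Suppose that a matrix $H\succ0$ and a number $\tilde\kappa\ge1$ satisfy, for all $x,y$,
$$D(x,y)\ge\tfrac12\|x-y\|_H^2,\qquad\mathbb E\|\nabla\Lambda(x;\xi)-\nabla\Lambda(y;\xi)\|_{H^{-1}}^2\le2\tilde\kappa D(x,y).$$
Then $\tilde\kappa$ is a sampling condition number. In particular, $\kappa$ always is one.

(b) For every uniformly sampled sum of $N$ losses, $12N\ln(46N\kappa)$ is a sampling condition number.

(c) Suppose that $M\ge1$ and $\mathbb E[D_\xi(x,y)^s]\le s!\,M^{s-1}D(x,y)^s$ for all $x,y$ and all integers $s\ge2$. Then there is a sampling condition number of order $M(n+\ln\kappa)$. This hypothesis holds, for example, if $D_\xi\le MD$ almost surely.

**Proof.** (a) The supremum in (3.3) is at most $\|e\|_{H^{-1}}^2/(2\delta)$. Its expectation is at most $\tilde\kappa D(a,a')/(\delta b)\le\delta D(a,a')$. For the last claim, take $H=\mu I$.

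(b) Let $n_i$ count the occurrences of component $i$ in the batch, and put $\omega=\max_i|Nn_i/b-1|$. Then
$$e=\frac1N\sum_i\Big(\frac{Nn_i}b-1\Big)\big(\nabla f_i(a)-\nabla f_i(a')\big).$$
Each divergence in (4.1) is nonnegative, so $|\langle e,x-a\rangle|\le\omega\mathcal D(x)$. Chernoff's bound gives
$$\mathbb P(\omega>t)\le2N\exp\big(-b\min\{t,t^2\}/(3N)\big).$$
Lemma 4.1 applies with constants $3N$ and $2N$.

(c) Put $u_\xi=\nabla\Lambda(a;\xi)-\nabla\Lambda(a';\xi)$, and define the seminorm
$$[d]=\sup_{s\ge2}\Big(\frac{\mathbb E|\langle u_\xi,d\rangle|^s}{s!\,M^{s-1}}\Big)^{1/s}.$$
Identity (4.1) and Minkowski's inequality give $[x-a]\le\mathcal D(x)$. The error $e$ is almost surely orthogonal to the kernel of this seminorm. We may therefore take $\omega=\sup_{[d]\le1}\langle e,d\rangle$.

For fixed $d$ with $[d]\le1$, Bernstein's inequality [4, Theorem 2.10 and Corollary 2.11] gives
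$$\mathbb P(\langle e,d\rangle>t)\le\exp\Big(-\frac{bt^2}{4M+2Mt}\Big).$$
Modulo the kernel, the unit ball has a $\frac12$-net with at most $5^n$ points. The variable $\omega$ is at most twice the maximum over this net. Hence Lemma 4.1 applies with constants $24M$ and $5^n$. ∎

### 4.2 Logistic regression and other finite sums

Throughout this subsection, $f=\frac1N\sum_if_i$, each $f_i$ is convex and $L$-smooth, and $r$ is proper, closed and convex. We assume that $F$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. This setting includes $\ell_1$-regularized logistic regression on any data set.

The notation $\widetilde O$ hides powers of logarithms of the problem parameters and of $1/\varepsilon$.

**Theorem 4.3.** The following bounds hold for the expected number of samples.

(a) If $f$ is $\mu$-strongly convex, NAPG attains $\mathbb E[F(x)-F(x^*)]\le\varepsilon$ with no full gradient and
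$$O\Big(\sqrt{N\kappa\ln(2N\kappa)}\,\ln\Big(2+\frac{\kappa\Gamma}\varepsilon\Big)+\frac{\sigma_*^2}{\mu\varepsilon}\Big)\ \text{ samples}.$$

(b) If $f$ is only convex and $\varepsilon\le LR^2$, NAPG applied to a regularized problem attains the same error with no full gradient and
$$\widetilde O\big(\sqrt{NLR^2/\varepsilon}\big)+O\big(\sigma_*^2R^2/\varepsilon^2\big)\ \text{ samples}.$$

(c) In (a) and (b), the exact variant removes the term containing $\sigma_*$, using logarithmically many full gradients in expectation.

(d) If $f$ is only convex and $\varepsilon\le LR$, one attains $\mathbb E\operatorname{dist}(0,\partial F(x))\le\varepsilon$ with $\widetilde O(\sqrt{NLR/\varepsilon})$ samples and logarithmically many full gradients in expectation.

**Proof.** Part (a) follows from Theorems 3.8 and 4.2(b), after rescaling $\varepsilon$.

For (b), add $\frac\mu2\|x-x_0\|^2$ to each loss, with $\mu=\varepsilon/(2R^2)$. Denote the new quantities by $f_\mu,F_\mu,D_\mu,G_\mu$. Since $\min F_\mu\le F(x^*)+\mu R^2/2$,
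$$\begin{aligned}\tfrac\mu2\|x-x^*\|^2\le D_\mu(x,x^*)&\le F(x)-F(x^*)+\mu\|x-x_0\|^2+\mu R^2\\&\le2G_\mu(x)+\varepsilon.\end{aligned}$$
Thus Assumption 3.3 holds for the regularized problem with $Q=\mu I$, $\sigma^2=\sigma_*^2/\mu$, and $\bar x$ equal to the *original* solution $x^*$. Its condition number is $1+2LR^2/\varepsilon$. Moreover, $G_\mu(x_0)\le\Gamma$ and $F(x)-F(x^*)\le G_\mu(x)+\varepsilon/4$. Theorems 3.8 and 4.2(b) now give (b) and (c).

For (d), take $\mu=\varepsilon/(2R)$ and $L'=L+\mu$. Use the exact variant to find $w$ with $\mathbb EG_\mu(w)\le\varepsilon^2/(72L')$, and put
$$x=\operatorname{prox}_{r/L'}\big(w-\nabla f_\mu(w)/L'\big).$$
This step satisfies
$$G_\mu(x)+\tfrac{L'}2\|x-w\|^2\le G_\mu(w),\qquad\operatorname{dist}(0,\partial F_\mu(x))\le2L'\|x-w\|.$$
The minimizer of $F_\mu$ lies within distance $R$ of $x_0$, so $\mu\|x-x_0\|\le\mu R+\sqrt{2\mu G_\mu(w)}$. Hence
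$$\operatorname{dist}(0,\partial F(x))\le\mu R+\sqrt{18L'G_\mu(w)}.$$
Taking expectations proves (d). ∎

If all component gradients agree at $x^*$, then $\sigma_*=0$. In that case (a) gives accelerated linear convergence from anonymous samples alone, with no strong growth condition.

For arbitrary $\sigma_*$, the few full gradients of the exact variant can themselves be recovered from samples.

**Theorem 4.4.** Suppose that each oracle call returns the gradients of one uniformly random component at two chosen points, without its index. There is a method with $\mathbb P(F(x)-F(x^*)\le\varepsilon)\ge3/4$ that always makes at most
$$\widetilde O\big(N^2+\sqrt{N\kappa}\big)\ \text{ calls if $f$ is strongly convex},\qquad\widetilde O\big(N^2+\sqrt{NLR^2/\varepsilon}\big)\ \text{ calls if $f$ is convex}.$$
If $r=0$, the same bounds hold for $\mathbb E[F(x)-F(x^*)]\le\varepsilon$.

If the sampled indices are visible, then for any integer $1\le S\le N$ the term $N^2$ can be replaced by $N^2/S$. That method stores $S$ marker bits and logarithmically many real vectors and counters.

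**Proof.** By the regularization above, it suffices to treat the strongly convex case. We run the exact variant with expected error $\varepsilon/8$ and simulate its full gradients. Fix $\rho\le1/16$, and put $\rho'=\rho/(K+1)$.

Without indices, we use the rounding estimator of [3]. Draw $\lceil2N^2\ln(2N/\rho')\rceil$ gradients at the required point. Round the empirical frequency of each distinct value to the nearest multiple of $1/N$. By Hoeffding's inequality, all rounded frequencies are correct with probability at least $1-\rho'$. They then determine the full gradient.

With indices, split the components into $\lceil N/S\rceil$ blocks of size at most $S$. Spend $\lceil N\ln(N/\rho')\rceil$ samples on each block, and use the marker bits to add each of its components once. The probability of missing any component is at most $\rho'$.

In either case, the simulated and exact runs agree with probability at least $1-\rho$. By Theorem 4.3(c), there is a number $\bar T$ of the claimed order that bounds the expected total cost and every batch size. The batch costs in different iterations are independent, and so are the geometric loop lengths. Chernoff bounds therefore show that the total cost is $O(\bar T\ln(1/\rho))$ with probability at least $1-\rho$. We stop and return $x_0$ if this budget is reached. Markov's inequality gives total failure probability at most $1/8+2\rho\le1/4$.

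Now let $r=0$. Also return $x_0$ whenever the output is farther than $2\sqrt{2\Gamma/\mu}$ from $x_0$. By (3.2), this never increases the error. By smoothness, the error is now always at most $9\kappa\Gamma$. Its expectation is thus at most $\varepsilon/8+18\rho\kappa\Gamma$. Choosing $\rho\le\varepsilon/(36\kappa\Gamma)$ costs only logarithmic factors. ∎

**Remark 4.5.** For the index-free oracle with $r=0$, [3, Fact 1] records the lower bounds
$$\widetilde\Omega\big(N^2+\sqrt{N\kappa}\log(1/\varepsilon)\big)\qquad\text{and}\qquad\widetilde\Omega\big(N^2+\sqrt{NL/\varepsilon}\big).$$
They concern expected error $\varepsilon=O(N^{-2})$ for normalized problems in unrestricted dimension. Theorem 4.4 matches both up to logarithmic factors, including factors $\log(1/\varepsilon)$. The version with visible indices is related to the random-query model of [17, 8]. We make no optimality claim for that version.

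### 4.3 Lasso regression with expected risk

Let $\xi=(\phi,y)$, $\Lambda(x;\xi)=\frac12(\langle\phi,x\rangle-y)^2$ and $H=\mathbb E[\phi\phi^\top]\succeq\mu I$. Assume the fourth-moment conditions of [11]:
$$\mathbb E[\|\phi\|^2\phi\phi^\top]\preceq LH,\qquad\mathbb E[\|\phi\|_{H^{-1}}^2\phi\phi^\top]\preceq\tilde\kappa H.$$
Assume also that $\nabla\Lambda(x^*;\xi)$ has finite covariance $\Sigma_*$.

Here $D(x,x')=\frac12\|x-x'\|_H^2$. Hence (3.1) and the hypotheses of Theorem 4.2(a) hold, and Assumption 3.3 holds with $\bar x=x^*$ and $Q=H$. Theorem 3.8 gives the expected sample count
$$O\Big(\sqrt{\kappa\tilde\kappa}\,\ln\Big(2+\frac{\kappa\Gamma}\varepsilon\Big)+\frac{\operatorname{tr}(H^{-1}\Sigma_*)}\varepsilon\Big).$$
For $r=0$, this has the form of the bound in [11]. It now holds for $r=\lambda\|x\|_1$, for convex constraints, and for every other closed convex regularizer.

**Remark 4.6.** The factor $\sqrt{\kappa\chi}$ cannot be improved in general by linear-span methods that evaluate two gradients per sample. We use the rare-sample idea of [20], in the space $\ell^2$, where Theorems 3.8 and 4.2(a) hold with the same proofs.

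Let $\kappa\ge4N$. By [16, Theorem 2.1.13], there is a $\mu$-strongly convex, $(L/N)$-smooth quadratic $f$ on which any linear-span method, after $t$ gradients, satisfies
$$\|x-x^*\|^2\ge q^{2t}\|x_0-x^*\|^2,\qquad q=\frac{\sqrt{\kappa/N}-1}{\sqrt{\kappa/N}+1}.$$
Take $r=0$, and let $\Lambda=Nf$ with probability $1/N$ and $\Lambda=0$ otherwise. Then $\sigma_*=0$, and $N$ is a sampling condition number by Theorem 4.2(a). On average, $T$ samples provide at most $2T/N$ gradients of $f$. Jensen's inequality gives
$$\mathbb E\|x-x^*\|^2\ge q^{4T/N}\|x_0-x^*\|^2\ge\exp\big(-16T/\sqrt{N\kappa}\big)\|x_0-x^*\|^2.$$

## 5 Conclusion

We have shown that a nested estimator with slightly enlarged coefficients accelerates convex composite optimization using samples alone. For every smooth convex finite sum with a strongly convex average, its optimization cost is $\widetilde O(\sqrt{N\kappa})$, and its noise cost depends only on the variance at the solution. Combined with the rounding estimator of [3], it determines the high-accuracy complexity of index-free finite-sum minimization up to logarithmic factors.

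Two questions remain open. The method requires bounds on the problem constants, so it does not provide the step-size adaptivity sought in [9]. We also do not know whether the factor $n$ in Theorem 4.2(c) is necessary when $D_\xi\le MD$.
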